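# On the uncapacitated plant location problem: the strength of valid inequalities with few destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the linear relaxation of the uncapacitated plant location problem by all valid inequalities that involve at most $k$ destinations. We study the worst ratio of the optimal cost to the resulting bound, for $p$ plants and any number of destinations. For arbitrary non-negative costs, with $k\to\infty$ and $k\le 2^p$, this ratio is asymptotic to the root $\gamma\ge1$ of
$$\bigl(1+(\gamma-1)^{\gamma-1}/\gamma^{\gamma}\bigr)^p=k .$$
For metric costs it is $1+\Theta(\sqrt{p/k})$ when $p$ is large and $k$ lies between $p$ and a fixed power of $p$. We deduce corresponding bounds, as the number of destinations grows, on the size of any system in the original variables that guarantees a given ratio for all costs.

## 1. Introduction.

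In the uncapacitated plant location problem, some of $p$ plants are opened and each of $d$ destinations is assigned to an open plant, at least total cost. The usual linear relaxation has fractional extreme points, and much work has gone into finding facets that remove them.

Cho, Johnson, Padberg and Rao [3, theorem 6.1] found all facets for three plants. However large $d$ is, each non-trivial facet involves just three destinations, so $O(d^3)$ inequalities suffice. For general $p$, their theorem 5.1 implies that a facet involves fewer than $2^p$ destinations. The facets of Cornuéjols and Thizy [8] show that an exact description needs exponentially many destinations in some inequalities. Further facets are given in [4, 14].

These results say little about approximate descriptions, although the practical hope expressed in [3] is that a subset of the facets will already help substantially. Our objective is to find out how much of the three-plant theorem survives for $p$ plants when an error is allowed.

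In section 2, we define $G(p,k)$ as the worst ratio that remains after *all* valid inequalities with at most $k$ destinations are added, whatever their coefficients. We define $M(p,k)$ in the same way for metric costs.

Sections 3 and 4 determine $G(p,k)$ asymptotically as $k\to\infty$, uniformly in $p$ (theorem 4.3). For example, ratio 2 requires $(5/4+o(1))^p$ destinations per inequality, and this many suffice. If $k\to\infty$ and $\ln k=o(p)$, then $G(p,k)\sim p/(e\ln k)$.

Section 5 shows that metric costs behave quite differently. For $k=o(p)$ the ratio tends to $1.463\ldots$, as for the plain relaxation. For fixed $A$, large $p$ and $p^{-A}\le\varepsilon\le0.46$, the number of destinations needed for ratio $1+\varepsilon$ is $\Theta(p/\varepsilon^2)$, with constants depending on $A$.

In section 6, we drop the restriction on the inequalities and count them instead. For large $d$, the numbers just found replace the exponent in $O(d^3)$.

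The closest earlier work known to us is the following. Dey, Molinaro and Wang bound the strength of sparse cuts by sampling [9], and analyse cuts with prescribed supports, including single-scenario cuts in stochastic programs [10]. Arora, Bollobás, Lovász and Tourlakis [1] show that inequalities on few variables do not improve the vertex cover relaxation. The function $1+(\gamma-1)^{\gamma-1}/\gamma^\gamma$ was found by Esmer, Kulik, Marx, Neuen and Sharma [12, 13] as the base of the running time of approximate exhaustive search, and we adapt their covering families. Bounds of order $\varepsilon^{-2}$ are known for a single reweighted subset of destinations, or coreset, in clustering [7]. Our lower bounds have to hold against all small subsets at once. We know of no earlier estimate of matching order for $G(p,k)$ or $M(p,k)-1$ in these ranges.

## 2. Problem formulation and notation.

As in [3], $y_i=1$ means that plant $i$ is closed, and $x_{ij}$ is the fraction of destination $j$ served by $i$. We use the following notation.

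1) $P=\{1,\dots,p\}$, $D=\{1,\dots,d\}$, and
$$L^{pd}=\Bigl\{(x,y)\ge0 \Bigm| \sum_i x_{ij}\le1,\ \ x_{ij}+y_i\le1\ \ \forall i,j\Bigr\}.$$
$L_I^{pd}$ is the convex hull of its 0-1 points. A point of $L_I^{pd}$ stays in $L_I^{pd}$ if its coordinates are lowered towards zero. $LE^{pd}$ is the face of $L^{pd}$ on which $\sum_i x_{ij}=1$ for all $j$.

2) An inequality $\pi x+\mu y\le\pi_0$ *involves* $j$ if some $\pi_{ij}\neq0$. For $k\ge1$, $L_k^{pd}$ is the set of points satisfying every valid inequality of $L_I^{pd}$ that involves at most $k$ destinations.

3) For costs $f_i,c_{ij}\ge0$, let $z(x,y)=\sum f_i(1-y_i)+\sum c_{ij}x_{ij}$. For $\emptyset\ne S\subseteq P$ and $w\in\mathbb R_+^D$, let
$$f(S)=\sum_{i\in S}f_i,\qquad c^w(S)=\sum_j w_j\min_{i\in S}c_{ij},\qquad Z(w)=\min_{S\neq\emptyset}\{f(S)+c^w(S)\}.$$
When $w=(1,\dots,1)$ we write $c(S)$ and $Z$. Thus $Z$ is the optimal cost. $Z_k$ is the minimum of $z$ over $L_k^{pd}\cap LE^{pd}$.

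4) The costs are *metric* if $c_{ij}=q_j\,\rho(i,j)$, where the $q_j\ge0$ are demands and $\rho$ is a metric on $P\cup D$. Points may coincide.

5) $G(p,k)$ is the supremum of $Z/Z_k$ over all $d$ and all non-negative costs with $Z>0$. $M(p,k)$ is the supremum over metric costs. Both are non-increasing in $k$. Both are non-decreasing in $p$, since one may add a closed copy of a plant.

6) For $\gamma\ge1$, let $a(\gamma)=(\gamma-1)^{\gamma-1}/\gamma^\gamma$, with $a(1)=1$, and let $\varphi(\gamma)=\ln(1+a(\gamma))$.

**Remark 2.1.** The projection of $L_I^{pd}$ onto $y$ and the variables $x^J$ of a non-empty set $J\subseteq D$ is the integer polytope for the destinations $J$. Hence $(x,y)\in L_k^{pd}$ if and only if, whenever $1\le|J|\le k$, the vector $(x^J,y)$ is the expectation of a random 0-1 solution for $J$. If also $(x,y)\in LE^{pd}$, that random solution always serves all of $J$.

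**Remark 2.2.** We have $\gamma a=(1-1/\gamma)^{\gamma-1}\le1$ and $a'=a\ln(1-1/\gamma)$. Therefore
$$\frac{1+a}{a}\,(\gamma\varphi)'=\frac{(1+a)\ln(1+a)}{a}+\gamma\ln\Bigl(1-\frac1\gamma\Bigr)\le\Bigl(1+\frac a2\Bigr)-\Bigl(1+\frac1{2\gamma}\Bigr)\le0 .$$
So $\gamma\varphi(\gamma)$ is non-increasing, from $\ln2$ to its limit $1/e$. In particular, for $2\le k\le2^p$ there is a unique $\gamma^*=\gamma^*(p,k)\ge1$ with $p\,\varphi(\gamma^*)=\ln k$.

**Remark 2.3.** If $\gamma>1$, $s\ge1$ is an integer and $r=\lfloor\gamma s\rfloor$, then
$$\frac{1-1/\gamma}{r+1}\le\binom rs a(\gamma)^s\le1. \tag{2.1}$$
Indeed, the binomial distribution with parameters $r$ and $1/\gamma$ has a mode at $\lfloor(r+1)/\gamma\rfloor=s$, so its mass at $s$ lies between $1/(r+1)$ and 1. That mass equals $\binom rs a^s(1-1/\gamma)^{r-\gamma s}$, and $-1<r-\gamma s\le0$.

Both of our upper bounds rest on the following averaging principle.

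**Theorem 2.1.** *Let $w\in\mathbb R_+^D$ be a random vector taking finitely many values, each with at most $k$ non-zero components. If $\mathbf Ew_j=1$ for all $j$, then $Z_k\ge\mathbf E\,Z(w)$.*

**Proof:** Let $(x,y)\in L_k^{pd}\cap LE^{pd}$. By remark 2.1, every value of $w$ satisfies
$$\sum_i f_i(1-y_i)+\sum_{i,j}w_jc_{ij}x_{ij}\ge Z(w).$$
Take expectations. Δ

## 3. Lower bound for arbitrary costs.

We use the complete families of subsets that underlie the facets in [8].

**Theorem 3.1.** *Let $1\le s\le r<p$ be integers. If $k\le\binom ps/\binom rs$, then*
$$G(p,k)\ge\frac{r+1}{s+p/(p-r)} .$$

**Proof:** Take one destination for each $T\subseteq P$ with $|T|=p-r$. Put $f_i=1$, and put $c_{iT}=0$ for $i\in T$ and $c_{iT}=p$ otherwise. Any $r+1$ plants meet every $T$, while any $r$ plants miss some $T$. Hence $Z=r+1$.

Define $x_{iT}=1/(p-r)$ for $i\in T$, $x_{iT}=0$ otherwise, and
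$$y_i=\max\Bigl\{0,\ 1-\frac sp-\frac1{p-r}\Bigr\}.$$
This point serves every destination fully and costs at most $s+p/(p-r)$. It remains to show that it lies in $L_k^{pd}$.

Let $J$ consist of at most $k$ destinations. Open a uniformly random set $S$ of $s$ plants. If $T\in J$ meets $S$, serve it from a uniformly random plant of $S\cap T$. Otherwise open a uniformly random plant of $T$ and serve $T$ from it. By symmetry, each $i\in T$ serves $T$ with probability $1/(p-r)$.

A given $T$ misses $S$ with probability $\binom rs/\binom ps\le1/k$. So each plant is open with probability at most $s/p+1/(p-r)$. The expectation of this solution is therefore $(x^J,y')$ with $y'\ge y$. Lower $y'$ to $y$ and apply remark 2.1. Δ

**Theorem 3.2.** *Let $\gamma>1$ and $\Lambda=p\,\varphi(\gamma)>6$. If $k\le e^\Lambda/(4\Lambda+2)$, then $G(p,k)\ge\gamma(1-6/\Lambda)$.*

**Proof:** Let $a=a(\gamma)$ and $\sigma=a/(1+a)$, so that $\varphi(\gamma)/2\le\sigma\le\varphi(\gamma)$. Put $s=\lfloor(p+1)\sigma\rfloor$ and $r=\lfloor\gamma s\rfloor$. Then $r\ge s\ge\Lambda/2-1>2$. We have
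$$\frac1{\gamma a}=\Bigl(1+\frac1{\gamma-1}\Bigr)^{\gamma-1}\ge e^{(\gamma-1)/\gamma}\ge\frac{2\gamma-1}{\gamma},$$
which gives $\gamma\sigma\le1/2$. Hence $r\le(p+1)/2$ and, as $p>6$, $p/(p-r)\le3$.

The binomial distribution with parameters $p$ and $\sigma$ has mean at most $\Lambda$. By Markov's inequality, at least half of its mass lies in $[0,2\Lambda]$. Its mass $\binom ps a^se^{-\Lambda}$ at the mode $s$ is therefore at least $1/(4\Lambda+2)$. By (2.1),
$$\binom ps\Big/\binom rs\ \ge\ \binom ps a^s\ \ge\ \frac{e^\Lambda}{4\Lambda+2}\ \ge\ k .$$
Theorem 3.1 now gives $G(p,k)\ge\gamma s/(s+3)\ge\gamma(1-6/\Lambda)$. Δ

## 4. Upper bound for arbitrary costs.

We now show that these examples are asymptotically the worst. A family $\mathcal F$ of subsets of a set is a *$\gamma$-cover* if every subset $S$ is contained in some $F\in\mathcal F$ with $|F|\le\gamma|S|$. For fixed $\gamma$, the next theorem is in [12]. We need a constant that does not depend on $\gamma$.

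**Theorem 4.1.** *For each $\delta\in(0,1)$ there is $C_\delta\ge1$ such that, for all $\gamma\ge1+\delta$ and $n\ge0$, an $n$-set has a $\gamma$-cover with at most $C_\delta\,e^{(1+\delta)n\varphi(\gamma)}$ members.*

**Proof:** We treat each size $s=|S|$ separately, with $r=\lfloor\gamma s\rfloor$. If $s=0$ use the empty set, and if $r\ge n$ use the whole set. Otherwise, by (2.1) and $\binom ns a^s\le(1+a)^n$, a random $r$-set contains a given $s$-set with probability
$$\binom rs\Big/\binom ns\ \ge\ \omega:=\frac{1-1/\gamma}{n}\,e^{-n\varphi(\gamma)} .$$
The probability that none of $\lceil n/\omega\rceil$ independent $r$-sets contains it is at most $e^{-n}<2^{-n}$. So some choice covers all $s$-sets. Altogether we obtain a $\gamma$-cover of size at most
$$2(n+1)^3\,\frac{\gamma}{\gamma-1}\,e^{n\varphi(\gamma)} . \tag{4.1}$$

Let $\theta=(1+\delta)^{1/3}$. Choose $\Gamma\ge2$ with $\Gamma\varphi(\Gamma)\le\theta/e$. Then choose $\Gamma'\ge\Gamma$ such that $\lfloor\gamma/\Gamma\rfloor\ge\gamma/(\theta\Gamma)$ for all $\gamma\ge\Gamma'$.

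*Case 1.* $\gamma\le\Gamma'$. Then $\varphi(\gamma)\ge\varphi(\Gamma')>0$, and (4.1) gives the claim.

*Case 2.* $\gamma>\Gamma'$. Let $g=\lfloor\gamma/\Gamma\rfloor$, and split the set into $\lceil n/g\rceil$ blocks of size at most $g$. Take a $\Gamma$-cover of the set of blocks. A set $S$ meets at most $|S|$ blocks, so it lies in a member having at most $\Gamma g|S|\le\gamma|S|$ elements. By (4.1), the number of members is at most $Ce^{\theta n\varphi(\Gamma)/g}$, where $C$ depends only on $\delta$. Finally, by remark 2.2,
$$\theta n\varphi(\Gamma)/g\le\theta^3n/(e\gamma)\le(1+\delta)\,n\varphi(\gamma).\qquad\Delta$$

The grouping of plants by cost in the next proof follows [13].

**Theorem 4.2.** *Let $\delta\in(0,1)$, $\gamma\ge1+\delta$ and $\Lambda=p\,\varphi(\gamma)$. Let $h$ be the least positive integer with $(1+\delta)^h\ge e\Lambda/\delta$. If $k\ge1+C_\delta^{\,h}e^{(1+\delta)\Lambda}$, then*
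$$G(p,k)\le\gamma\,\frac{1+\delta}{1-\delta}.$$

**Proof:** Let $P_0$ consist of the plants with $f_i\le\delta Z/p$. For $l=1,\dots,h$, let $P_l$ consist of those with
$$(1+\delta)^{l-1}\delta Z/p<f_i\le(1+\delta)^l\delta Z/p .$$
Since $e\Lambda\ge p/\gamma$, every remaining plant has $f_i>Z/\gamma$.

Take a $\gamma$-cover $\mathcal F_l$ of $P_l$ from theorem 4.1, for $l=1,\dots,h$. Let $\mathcal F$ consist of the non-empty sets $P_0\cup F_1\cup\dots\cup F_h$ with $F_l\in\mathcal F_l$. Then $|\mathcal F|\le k-1$. Consider the polytope
$$W=\Bigl\{w\in\mathbb R_+^D\Bigm|\sum_jw_j=d,\ \ c^w(F)=c(F)\ \ \forall F\in\mathcal F\Bigr\}.$$
It has at most $k$ defining equations, so each vertex has at most $k$ non-zero components. The vector $(1,\dots,1)$ lies in $W$ and is thus the expectation of a random vertex. By theorem 2.1, it suffices to prove
$$f(S)+c^w(S)\ge\frac{(1-\delta)Z}{(1+\delta)\gamma}\qquad\text{for all }w\in W,\ S\ne\emptyset. \tag{4.2}$$

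This is clear if $S$ contains a plant outside $P_0\cup\dots\cup P_h$. Otherwise, covering each $S\cap P_l$ gives $F\in\mathcal F$ with $F\supseteq S$ and $f(F)\le\delta Z+(1+\delta)\gamma f(S)$. Then
$$Z\le f(F)+c(F)=f(F)+c^w(F)\le\delta Z+(1+\delta)\gamma f(S)+c^w(S),$$
and (4.2) follows. Δ

The two bounds combine to give our main result.

**Theorem 4.3.** *As $k\to\infty$, $G(p,k)/\gamma^*(p,k)\to1$, uniformly over all $p$ with $2^p\ge k$.*

**Proof:** Fix $\delta\in(0,1)$. Below, "large" depends only on $\delta$.

First let $\gamma=(1-\delta)\gamma^*$. If $\gamma\le1$, then trivially $G(p,k)\ge\gamma$. Otherwise remark 2.2 gives $\Lambda=p\varphi(\gamma)\ge(\ln k)/(1-\delta)$. For large $k$ we get $k\le e^{(1-\delta)\Lambda}\le e^\Lambda/(4\Lambda+2)$ and $6/\Lambda\le\delta$. Theorem 3.2 yields $G(p,k)\ge(1-\delta)^2\gamma^*$.

Next let $\gamma=(1+\delta)^2\gamma^*$. Remark 2.2 gives $\Lambda\le(\ln k)/(1+\delta)^2$. Thus $e^{(1+\delta)\Lambda}\le k^{1/(1+\delta)}$, while $C_\delta^{\,h}$ is bounded by a power of $\ln k$ depending only on $\delta$. For large $k$, theorem 4.2 yields $G(p,k)\le\gamma^*(1+\delta)^3/(1-\delta)$. Δ

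**Remark 4.1.** For fixed $\gamma>1$ and $p\to\infty$, the least $k$ with $G(p,k)\le\gamma$ is
$$\Bigl(1+\frac{(\gamma-1)^{\gamma-1}}{\gamma^\gamma}+o(1)\Bigr)^p .$$
This follows from theorem 4.3 because $\varphi$ is continuous and strictly decreasing. The base is $5/4$ for $\gamma=2$ and $31/27$ for $\gamma=3$.

**Remark 4.2.** If $k\to\infty$ and $\ln k=o(p)$, then $\gamma^*\to\infty$, and so $G(p,k)\sim p/(e\ln k)$.

## 5. Metric costs.

For metric costs, far fewer destinations suffice. We sample around an optimal solution, as is customary for coresets (see [7]), but keep two sums fixed for each open plant.

**Theorem 5.1.** *$M(p,k)\le1+4\sqrt{p/k}$ for all $p$ and $k$.*

**Proof:** Chudak and Shmoys [5] proved that the plain relaxation has ratio at most $1+2/e<1.8$ for metric costs. So we may assume $k\ge25p$. Deleting destinations of zero demand leaves $Z$ unchanged and does not increase $Z_k$, so we also assume that all $q_j>0$.

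Fix an optimal solution. For each plant $i$ that serves a non-empty set $D_i$ of destinations, put $C_i=\sum_{j\in D_i}q_j\rho(i,j)$. Then $\sum_iC_i\le Z$. The polytope
$$W_i=\Bigl\{w\in\mathbb R_+^{D_i}\Bigm|\sum w_jq_j=\sum q_j,\ \ \sum w_jq_j\rho(i,j)=C_i\Bigr\}$$
contains $(1,\dots,1)$, and its vertices have at most two non-zero components. Fix a distribution on its vertices with mean $(1,\dots,1)$.

Let $N=\lfloor k/2\rfloor-p\ge0.44k$ and $N_i=1+\lfloor NC_i/Z\rfloor$. Define $w$ on $D_i$ as the average of $N_i$ random vertices of $W_i$, all draws being independent. Then $\mathbf Ew_j=1$, and $w$ has at most $2(N+p)\le k$ non-zero components.

For $S\ne\emptyset$, let $\rho(\cdot,S)$ denote the distance to $S$. The first equation of $W_i$ gives
$$X_S:=c(S)-c^w(S)=\sum_i\sum_{j\in D_i}(1-w_j)\,q_j\bigl(\rho(j,S)-\rho(i,S)\bigr).$$
Here $|\rho(j,S)-\rho(i,S)|\le\rho(i,j)$. By the second equation of $W_i$, each draw from $W_i$ contributes to $X_S$ an independent term of mean zero that lies in an interval of length $2C_i/N_i$.

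Since $\sum_iC_i^2/N_i\le Z^2/N$, Hoeffding's lemma gives $\mathbf Ee^{\lambda X_S}\le e^{\lambda^2Z^2/(2N)}$. Summing over the fewer than $2^p$ sets $S$, applying Jensen's inequality and optimizing $\lambda$, we get
$$\mathbf E\max_SX_S\le Z\sqrt{2p\ln2/N}\le2Z\sqrt{p/k}.$$
As $Z(w)\ge Z-\max_SX_S$, theorem 2.1 gives $Z_k\ge Z(1-2\sqrt{p/k})$. The claim follows because $2\sqrt{p/k}\le1/2$. Δ

For the matching example we need random signs with prescribed correlations. The next proof uses the mixed-norm argument of Littlewood and of Bohnenblust and Hille [2]. We regard a tuple also as the set of its coordinates, and write $\xi^T=\prod_{v\in T}\xi_v$.

**Theorem 5.2.** *Let $V$ be the disjoint union of finite sets $V_1,\dots,V_t$, where $t\ge2$, and let $\mathcal J\subseteq V_1\times\dots\times V_t$. Suppose that each $T\in\mathcal J$ can be assigned to one of its first two coordinates so that no element receives more than $h\ge1$ tuples. Put $\eta=(2^{t+1}h)^{-1/2}$. Then, for any signs $\sigma_T=\pm1$, there is a random $\xi\in\{\pm1\}^V$ such that*

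1) *$\mathbf E\,\xi^T=\eta\,\sigma_T$ for all $T\in\mathcal J$;*

2) *$\mathbf E\,\xi^U=0$ whenever $1\le|U|<t$ and $U$ has at most one element in each $V_l$.*

**Proof:** For independent uniform signs, $\mathbf E|\sum u_v\xi_v|\ge2^{-1/2}\|u\|_2$ (Szarek [17]). It follows by induction that a form which is linear in each of $t-1$ blocks of signs, with coefficient array $u$, has expected absolute value at least $2^{-(t-1)/2}\|u\|_2$. The inductive step conditions on all blocks but one and uses $\mathbf E(\sum g_v^2)^{1/2}\ge(\sum(\mathbf E|g_v|)^2)^{1/2}$.

Let $w\in\mathbb R^{\mathcal J}$ and $Q=\max_\xi\sum_Tw_T\xi^T$. Let $w^v$ be the restriction of $w$ to the tuples containing $v$. Choosing the signs outside $V_1$ at random and those in $V_1$ optimally, we obtain
$$Q\ge2^{-(t-1)/2}\sum_{v\in V_1}\|w^v\|_2 .$$
The same holds for $V_2$. Applying the Cauchy–Schwarz inequality to the tuples assigned to each $v$,
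$$\|w\|_1\le\sqrt h\sum_{v\in V_1\cup V_2}\|w^v\|_2\le Q/\eta .$$
So no hyperplane separates $(\eta\sigma_T)_T$ from the convex hull of the vectors $(\xi^T)_T$. This gives a random $\xi$ satisfying 1).

Now multiply all signs of $V_l$ by $\epsilon_l$, where $(\epsilon_1,\dots,\epsilon_t)$ is independent of $\xi$ and uniform among the sign vectors with product 1. This preserves 1) and gives 2). Δ

**Theorem 5.3.** *If $t\ge2$ is an integer and $p\le k\le\bigl(p/(6000t)\bigr)^t$, then*
$$M(p,k)\ge1+110^{-t}\sqrt{p/k}.$$

**Proof:** Put
$$n=\lfloor p/(2t)\rfloor,\qquad B=32t\,4^t,\qquad h=\lceil Bk/n\rceil,\qquad\eta=(2^{t+1}h)^{-1/2}.$$
The hypothesis gives $n\ge p/(4t)$, $4B\le h\le2Bk/n$ and $k\le(n/1500)^t$. Since $2B^2\le1500^t$, we have $Bh/n^{t-1}\le1$.

*Step 1. The tuples.* Take disjoint $n$-sets $V_1,\dots,V_t$ with union $V$. Put each tuple of $V_1\times\dots\times V_t$ into $\mathcal T$ independently with probability $Bh/n^{t-1}$, and let $m=|\mathcal T|$. By Chebyshev's inequality, $m\ge Bhn/2$ with probability greater than $1/2$.

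Say that $U\subseteq V_1\cup V_2$ *spans* a tuple if it contains its first two coordinates. Let $|U|=u$ with $1\le u\le n/B$, and put $s=uB/n\le1$. The number of tuples of $\mathcal T$ spanned by $U$ is binomial, with mean at most $u^2Bh/(4n)=hus/4$. It is therefore at least $hu$ with probability at most $(es/4)^{hu}$.

There are at most $(2eB/s)^u$ sets of size $u$. So the total probability of these events is at most $\sum_{u\ge1}[2eB(e/4)^h]^u<1/2$. We can thus fix $\mathcal T$ such that $m\ge Bhn/2$ and every $U$ with $|U|\le n/B$ spans at most $h|U|$ tuples.

Let $\mathcal J\subseteq\mathcal T$ with $|\mathcal J|\le k$. Then *every* $U\subseteq V_1\cup V_2$ spans at most $h|U|$ tuples of $\mathcal J$, because $h|U|\ge k$ when $|U|>n/B$. By Hall's theorem, $\mathcal J$ satisfies the hypothesis of theorem 5.2.

*Step 2. The signs.* Choose independent uniform signs $b_{Tv}$ for $v\in T\in\mathcal T$. Say that $\xi\in\{\pm1\}^V$ *misses* $T$ if $\xi_v=-b_{Tv}$ for all $v\in T$. For fixed $\xi$, the number $\nu(\xi)$ of missed tuples is binomial with mean $2^{-t}m$. By Chernoff's bound,
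$$\Pr\bigl[\nu(\xi)\le(1-\eta/2)2^{-t}m\bigr]\le\exp(-\eta^22^{-t}m/8)=\exp\Bigl(-\frac{m}{16\cdot4^th}\Bigr)\le e^{-tn}.$$
There are only $2^{tn}$ vectors $\xi$. Hence we can fix the signs so that $\nu(\xi)>(1-\eta/2)2^{-t}m$ for all $\xi$.

*Step 3. The instance.* Let $m_v$ be the number of tuples of $\mathcal T$ containing $v$, so that $\sum_vm_v=tm$. The instance has $2tn\le p$ plants and is defined as follows.

- Each $v$ has two plants, $(v,+1)$ and $(v,-1)$, each of fixed cost $2m_v$.
- Each $v$ has a destination of demand $m_v$, at distance 1 from these two plants.
- Each $T\in\mathcal T$ is a destination of demand 1, at distance 1 from the plants $(v,b_{Tv})$, $v\in T$.

All other distances between a plant and a destination are 3. Two plants, or two destinations, are at distance 2. This is a metric.

If both plants of $v$ are open, closing one saves $2m_v$ and adds at most $2m_v$ in transportation. If neither is open, opening one costs $2m_v$ and saves at least $2m_v$. So some optimal solution opens exactly the plants $(v,\xi_v)$ for a sign vector $\xi$. Its cost is $3tm+m+2\nu(\xi)$, whence
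$$Z\ge(3t+1)m+2(1-\eta/2)2^{-t}m. \tag{5.1}$$

*Step 4. The fractional point.* Put $y_i=1/2$ for all plants, and split destination $v$ equally between its two plants. For $T\in\mathcal T$, consider the distribution on $(\xi_v)_{v\in T}$ with probabilities
$$2^{-t}\Bigl(1-\eta\prod_{v\in T}(-b_{Tv}\xi_v)\Bigr). \tag{5.2}$$
Serve $T$ from the nearest of the plants $(v,\xi_v)$, $v\in T$, breaking ties in a fixed order. Let $x_{iT}$ be the probability that plant $i$ is used. Under (5.2), $T$ is missed with probability $(1-\eta)2^{-t}$. Hence
$$z(x,y)=(3t+1)m+2(1-\eta)2^{-t}m\le(3t+2)m. \tag{5.3}$$

Consider any set of at most $k$ destinations, and let $\mathcal J$ be the tuples among them. Apply theorem 5.2 with $\sigma_T=-\prod_{v\in T}(-b_{Tv})$. Each $\xi_v$ is then unbiased. The restriction of $\xi$ to each $T\in\mathcal J$ has the distribution (5.2), because the two distributions have the same moments. Open the plants $(v,\xi_v)$, serve destination $v$ from $(v,\xi_v)$, and serve the tuples by the rule above. By remark 2.1, $(x,y)$ satisfies all valid inequalities with at most $k$ destinations.

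Finally, $h\le8tBk/p=256\,t^24^tk/p$. From (5.1) and (5.3),
$$\frac Z{Z_k}-1\ \ge\ \frac{2^{-t}\eta}{3t+2}\ \ge\ \frac{2^{-5t/2}}{16\sqrt2\,t(3t+2)}\sqrt{\frac pk}\ \ge\ 110^{-t}\sqrt{\frac pk}.\qquad\Delta$$

We turn to small $k$. Let $\alpha=1.463\ldots$ be the root of $\alpha=1+2e^{-\alpha}$. The worst metric ratio of the plain relaxation is exactly $\alpha$: the examples are due to Guha and Khuller [15], and the upper bound is proved in [16]. We combine the costs of [15] with a locally sparse random construction of the kind used in [1].

**Theorem 5.4.** *For each $\varepsilon>0$ there is $\tau>0$ such that $M(p,k)\ge\alpha-\varepsilon$ for all large $p$ and all $k\le\tau(p-1)$.*

**Proof:** Fix an integer $t\ge2$ and $\delta\in(0,1)$. Let $n=p-1$, $K=\lceil\delta^{-2}\rceil$ and $m=Kn$. Each of $m$ destinations chooses $t$ neighbours independently and uniformly among the first $n$ plants. If $\tau$ is small enough, the resulting bipartite multigraph has the following properties with probability tending to 1.

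1) For every set $S$ of these plants, at least $((1-|S|/n)^t-\delta)m$ destinations have no neighbour in $S$. By Hoeffding's inequality, this fails with probability at most $2^ne^{-2\delta^2m}$.

2) At most $\delta m$ destinations lie on cycles of length at most $\lceil1/\delta\rceil$, double edges included. Indeed, the expected number of cycles of length $2l$ is at most $(Kt^2)^l$.

3) Every set of $u\le\tau n$ destinations has at least $(t-1-\delta)u$ neighbours. Failure requires $(1+\delta)u$ of its $tu$ choices to repeat earlier ones. Over all sets of size $u$, this has probability at most
$$\binom mu2^{tu}(tu/n)^{(1+\delta)u}\le\bigl[eK2^tt^2(u/n)^\delta\bigr]^u.$$
The sum over $1\le u\le\tau n$ tends to 0 if $eK2^tt^2\tau^\delta\le1/2$.

Fix such a graph and delete the destinations in 2). Consider a connected subgraph that contains a cycle and has $v$ nodes, $g$ edges and $u\le\tau n$ destinations. Adding the missing edges at its destinations, with their ends, does not decrease $g-v$. So 3) gives $g-v\le\delta u\le\delta(v-1)$. Since $v-1\ge1/\delta$, we get $g\le(1+2\delta)(v-1)$. This also holds for trees.

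By Edmonds [11], a non-negative edge vector is a convex combination of forests if it has sum at most $|U|-1$ inside every non-empty node set $U$. Put $\theta=1/(1+2\delta)$. For each set $J$ of at most $\tau n$ destinations, there is thus a random forest that contains each edge at $J$ with probability $\theta$.

Given a forest, set $x_{ij}=1/t$ on its edges, $x_{ij}=0$ elsewhere, and $y_i=1-1/t$. This point lies in the integer polytope for $n$ plants and the destinations $J$. Indeed, on the non-zero variables, the intersection graph of [3] is a graph whose blocks are cliques. It is therefore perfect, and its clique constraints describe its node-packing polytope [6].

Average over the forest, and send all unserved demand to plant $p$. It follows that the point with
$$x_{ij}=\theta/t\ \text{ on all edges},\qquad x_{pj}=1-\theta,\qquad y_i=1-1/t\ \ (i<p),\qquad y_p=0$$
and all other coordinates zero lies in $L_k^{pd}\cap LE^{pd}$.

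Use unit demands, distance 1 along the edges, distance 3 for other plant–destination pairs, and distance 2 otherwise. Put $f_p=0$ and $f_i=(\alpha-1)tm/n$ for $i<p$. The point above gives $Z_k\le(\alpha+4\delta)m$. By 1) and 2), with $s=t|S|/n$,
$$Z/m\ge\min_{0\le s\le t}\bigl\{(\alpha-1)s+1+2(1-s/t)^t\bigr\}-5\delta .$$
As $t\to\infty$, the minimum tends to $\min_{s\ge0}\{(\alpha-1)s+1+2e^{-s}\}=\alpha^2$, attained at $s=\alpha$. Take $t$ large and $\delta$ small. Δ

**Remark 5.1.** Fix $A\ge1$ and let $p$ be large. By theorems 5.1 and 5.3,
$$M(p,k)-1=\Theta(\sqrt{p/k})\qquad\text{for }p\le k\le p^A .$$
For $p^{-A}\le\varepsilon\le0.46$, the least $k$ with $M(p,k)\le1+\varepsilon$ is $\Theta(p/\varepsilon^2)$. For the lower bound, take $t=\lceil2A\rceil+2$ and $k=\lfloor110^{-2t}p/(2\varepsilon^2)\rfloor$. Use theorem 5.3 if $k\ge p$. Otherwise $\varepsilon$ is bounded below, and theorem 5.4 applies. The constants in the lower bounds depend on $A$. We do not determine the exact order when $k$ grows faster than every power of $p$.

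## 6. Number of inequalities for the case of $p$ plants and many destinations.

One might hope to replace many inequalities with few destinations by a few inequalities with many destinations. For large $d$ this saves little.

Let $N_G(p,d,\gamma)$ be the least number of inequalities, valid for the 0-1 points of $LE^{pd}$, whose addition to $LE^{pd}$ gives a bound of at least $Z/\gamma$ for all non-negative costs. Define $N_M$ in the same way for metric costs. The inequalities may involve any number of destinations. They must use the variables $(x,y)$ only, and must not depend on the costs.

**Theorem 6.1.** *Let $R$ stand for $G$ or $M$. Fix $p\ge2$, $k\ge1$ and $\gamma\ge1$, and let $d\to\infty$.*

1) *If $R(p,k)\le\gamma$, then $N_R(p,d,\gamma)=O(d^k)$.*

2) *If $R(p-1,k)>\gamma$, then $N_R(p,d,\gamma)=\Omega(d^{k+1})$.*

**Proof:**

1) $L_k^{pd}$ is described by the facets of $\binom dk$ copies of $L_I^{pk}$.

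2) Take an instance with $p-1$ plants, $m$ destinations and optimum $Z$, together with a point $(\bar x,\bar y)\in L_k^{p-1,m}\cap LE^{p-1,m}$ of cost less than $Z/\gamma$. In the metric case we may assume that all demands are positive.

For each $m$-set $J\subseteq D$, place these $m$ destinations on $J$. Add plant $p$, with $f_p=0$, at a large common distance from all the old points, and locate the destinations of $D-J$ at plant $p$. For arbitrary costs, use these new distances as the new transportation costs. If the distance is large enough, the optimum is still $Z$.

On the first $p-1$ plants, define a point by $(1-\delta)(\bar x,\bar y)$, with zeros for the destinations outside $J$. Put $y_p=0$ and let plant $p$ serve all remaining demand. This point lies in $LE^{pd}$. For a small $\delta>0$, independent of $d$ and $J$, it costs less than $Z/\gamma$. So for each $J$, some inequality of the system must remove it.

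Consider one inequality of the system. Substitute $y_p=0$ and $x_{pj}=1-\sum_{i<p}x_{ij}$, which gives a valid inequality of $L_I^{p-1,d}$. Replace its negative coefficients by zero. It remains valid and still removes every one of our points that it removed before. If its right hand side is zero, all its coefficients vanish and it removes nothing. Otherwise we write it as $\pi x+\mu y\le1$.

Opening all plants shows that $\sum_j\max_i\pi_{ij}\le1$. Call $j$ *heavy* if $\max_i\pi_{ij}>\delta/m$. There are fewer than $m/\delta$ heavy destinations.

Suppose that $J$ contains at most $k$ heavy destinations. The terms of $y$ and of these destinations form a valid inequality involving at most $k$ destinations, so they contribute at most $1-\delta$ at our point. The other destinations of $J$ contribute at most $\delta$. Hence the point of $J$ is not removed.

The fraction of $m$-sets $J$ that contain $k+1$ heavy destinations is at most $(m/\delta)^{k+1}(m/d)^{k+1}$. Therefore the system has at least $(\delta d/m^2)^{k+1}$ inequalities. Δ

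**Remark 6.1.** Consider the lower and upper limits of $\ln N_R/\ln d$ as $d\to\infty$, and then let $p\to\infty$. By theorem 6.1 and remarks 4.1 and 5.1, both limits are

- $\bigl(1+(\gamma-1)^{\gamma-1}/\gamma^\gamma+o(1)\bigr)^p$ for arbitrary non-negative costs and fixed $\gamma>1$;
- $\Theta(p/\varepsilon^2)$ for metric costs and $\gamma=1+\varepsilon$, where $p^{-A}\le\varepsilon\le0.46$ and $A$ is fixed.

## References

[1] S. Arora, B. Bollobás, L. Lovász and I. Tourlakis, "Proving integrality gaps without knowing the linear program", *Theory of Computing* 2 (1996–, vol. 2: 2006).

[2] H.F. Bohnenblust and E. Hille, "On the absolute convergence of Dirichlet series", *Ann. of Math.* 32 (1931).

[3] D.C. Cho, E.L. Johnson, M.W. Padberg and M.R. Rao, "On the uncapacitated plant location problem I: valid inequalities and facets", INRIA RR-0086 (1981); *Math. Oper. Res.* 8 (1983).

[4] D.C. Cho, M.W. Padberg and M.R. Rao, "On the uncapacitated plant location problem II: facets and lifting theorems", *Math. Oper. Res.* 8 (1983).

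[5] F.A. Chudak and D.B. Shmoys, "Improved approximation algorithms for the uncapacitated facility location problem", *SIAM J. Comput.* 33 (2003).

[6] V. Chvátal, "On certain polytopes associated with graphs", *J. Combin. Theory B* 18 (1975).

[7] V. Cohen-Addad, K.G. Larsen, D. Saulpic and C. Schwiegelshohn, "Towards optimal lower bounds for k-median and k-means coresets", *Proc. STOC* (2022).

[8] G. Cornuéjols and J.-M. Thizy, "Some facets of the simple plant location polytope", *Math. Programming* 23 (1982).

[9] S.S. Dey, M. Molinaro and Q. Wang, "Approximating polyhedra with sparse inequalities", *Math. Programming* 154 (2015).

[10] S.S. Dey, M. Molinaro and Q. Wang, "Analysis of sparse cutting planes for sparse MILPs with applications to stochastic MILPs", *Math. Oper. Res.* 43 (2018).

[11] J. Edmonds, "Matroids and the greedy algorithm", *Math. Programming* 1 (1971).

[12] B.C. Esmer, A. Kulik, D. Marx, D. Neuen and R. Sharma, "Faster exponential-time approximation algorithms using approximate monotone local search", *Proc. ESA* (2022).

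[13] B.C. Esmer, A. Kulik, D. Marx, D. Neuen and R. Sharma, "Approximate monotone local search for weighted problems", arXiv:2308.15306 (2023).

[14] L. Galli, A.N. Letchford and S.J. Miller, "New valid inequalities and facets for the simple plant location problem", *European J. Oper. Res.* 269 (2018).

[15] S. Guha and S. Khuller, "Greedy strikes back: improved facility location algorithms", *J. Algorithms* 31 (1999).

[16] M. Hajiaghayi, M. Mahdian and V. Mirrokni, "Metric facility location at the approximation threshold", arXiv:2611.35229 (2026).

[17] S.J. Szarek, "On the best constants in the Khinchin inequality", *Studia Math.* 58 (1976).
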